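# Nonlinear warpings of connected sets at short range: a sharp lower bound on the ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censi and Scaramuzza showed that the order of the distances within a connected open set determines the set up to similarity in Euclidean space, and up to isometry on a sphere of dimension at least two. We determine how thin the set may be. If a connected subset of $\mathbb R^N$ has Hausdorff dimension greater than $\kappa(N)=\lfloor(\sqrt{8N+9}-3)/2\rfloor$, then every map into $\mathbb R^N$ that preserves the order of its distances multiplies all sufficiently short distances by one constant. No regularity of the set or the map is assumed. The threshold is exact for every $N\ge2$. If all open pieces of the set have the same affine hull, the map is a global similarity. Examples show that this last condition and connectedness cannot simply be omitted.

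## 1 Introduction

In calibration by correlation [1], the similarity of two pixels is an unknown monotonic function of the distance between their viewing directions. Two arrangements cannot be told apart if they are related by a *wiggling*, that is, a map that preserves the order of distances. The central step of the observability analysis in [1, Propositions A-9 and A-10] is that a wiggling of a connected open set acts linearly on distances. The argument subdivides geodesics, so it does not apply to a curved surface or a fractal arc.

We show that, at short range, full dimension $N$ can be replaced by dimension about $\sqrt{2N}$, and by nothing smaller. A connected set of dimension $k$ needs at least $k(k+3)/2$ ambient dimensions for its short distances to be warped nonlinearly, and a piece of the Veronese sphere attains this number. In $\mathbb R^{100}$, for instance, the largest such set has dimension 12.

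The result also gives a new view of the circle, whose scale is unobservable [1, Proposition A-13]. It is the first in a series of extremal examples, which lie in $\mathbb S^1,\mathbb S^4,\mathbb S^8,\mathbb S^{13},\dots$

### 1.1 Related work

Kleindessner and von Luxburg [2] proved uniqueness and consistency of ordinal embedding for samples dense in a Euclidean domain. Arias-Castro [3] extended this to comparisons between distances with a common endpoint, and Coda and Arias-Castro [4] recently treated such comparisons on the sphere. These results require the limit set to have interior points. We use all comparisons, as [1, 2] do, but allow large codimension. Le Gouic [5] proved uniqueness for geodesic spaces. A subset of $\mathbb R^N$ with the ambient distance is geodesic only if it is convex.

Warpings are also known as metric transforms. Von Neumann and Schoenberg [6] described those of the line that embed in Euclidean or Hilbert space. Le Donne, Rajala and Walsberg [7] showed that snowflake transforms of infinite spaces do not embed isometrically in finite dimension.

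Several of our tools have classical sources. Comparing Gram matrices of Taylor coefficients goes back to Calabi [8]. O'Neill [9] obtained a quadratic codimension bound of a similar kind for smooth isotropic immersions. Gaining derivatives one at a time is a standard strategy for functional equations on open sets [10]. The main difficulty here is to do so on a set that is only known to be connected.

## 2 Definitions

Throughout, "analytic" means real-analytic, and $\dim$ denotes Hausdorff dimension. The manifolds $\mathbb M,\mathbb M'$ are connected analytic Riemannian manifolds with distances $d,d'$. A *continuum* is a compact connected set with more than one point.

**Definition 1.** Let $\mathcal S\subset\mathbb M$ and $0<r\le\infty$. A map $\varphi:\mathcal S\to\mathbb M'$ is a *wiggling at range $r$* if
$$d(s_1,s_2)<d(s_3,s_4)\iff d'(\varphi(s_1),\varphi(s_2))<d'(\varphi(s_3),\varphi(s_4))$$
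whenever both distances on the left are less than $r$. It is a *wiggling* if $r=\infty$, and a *short-range wiggling* if this holds for some $r>0$.

The range plays the role of the informative radius of [1].

**Definition 2.** The *profile* of a wiggling at range $r$ is the strictly increasing function $F$ defined by
$$d'(\varphi(s),\varphi(s'))^2=F(d(s,s')^2),\qquad d(s,s')<r.$$
The map is *locally linear* if $F(t)=\lambda t$ for some $\lambda>0$ and all small $t$ in the domain of $F$. It has *order* $p\ge2$ if $F(t)=\lambda t+ct^p+O(t^{p+1})$ with $\lambda>0$ and $c\ne0$.

We regard $\mathbb S^{N-1}$ as a subset of $\mathbb R^N$. Chords and arcs are ordered in the same way, so this does not change the wigglings. Linearity always refers to chords.

**Definition 3.** A set $\mathcal S\subset\mathbb R^N$ is *evenly spread* if each nonempty relatively open subset has the same affine hull as $\mathcal S$.

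Every connected analytic submanifold is evenly spread.

**Definition 4.** For $N\ge2$, $\kappa(N)$ is the largest integer $k$ with $k(k+3)/2\le N$.

## 3 Main results

The first two statements need only one connected subset with more than one point.

**Proposition 5 (automatic analyticity).** *Suppose that $\mathcal S\subset\mathbb M$ is not totally disconnected and that $\varphi:\mathcal S\to\mathbb M'$ is a short-range wiggling.*

*(a) On some interval $[0,\delta)$ the profile $F$ is a convergent power series, and $F'(0)>0$.*

*(b) The graph of $\varphi$ is covered by countably many connected analytic submanifolds $T\subset\mathbb M\times\mathbb M'$ with the following properties. Both projections $\pi,\pi'$ are immersions on $T$, and for all $x,y\in T$ we have $d(\pi x,\pi y)^2<\delta$ and $d'(\pi'x,\pi'y)^2=F(d(\pi x,\pi y)^2)$.*

In particular, $\varphi$ either is locally linear or has an integer order $p\ge2$.

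**Proposition 6 (lower bound).** *Suppose that $\mathcal S\subset\mathbb R^N$ is not totally disconnected, and let $k=\lceil\dim\mathcal S\rceil$. If a short-range wiggling $\varphi:\mathcal S\to\mathbb R^N$ has order $p$, then*
$$N\ \ge\ \binom{k+p}{p}-1\ \ge\ \frac{k(k+3)}2. \tag{1}$$
*Hence, if $\dim\mathcal S>\kappa(N)$, every short-range wiggling $\mathcal S\to\mathbb R^N$ is locally linear.*

If the source and target have different dimensions, take $N$ to be the larger one.

**Proposition 7 (sharpness).** *Let $k\ge1$ and $p\ge2$. Put $N=\binom{k+p}p-1$ for even $p$, and $N=\binom{k+p}p$ for odd $p$. There is a compact, connected, evenly spread set $\mathcal S\subset\mathbb R^N$ of dimension $k$ with a wiggling $\mathcal S\to\mathbb R^N$ of order $p$. For $p=2$, both $\mathcal S$ and its image can be placed on $\mathbb S^{N-1}$, with $\mathcal S$ in no affine hyperplane.*

Thus $\kappa(N)$ is the exact threshold for every $N\ge2$. The first inequality in (1) is optimal for even $p$, and within one of optimal for odd $p$.

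**Proposition 8 (observability).** *Let $\mathcal S\subset\mathbb R^N$ be connected and evenly spread, with $\dim\mathcal S>\kappa(N)$.*

*(a) Every short-range wiggling $\mathcal S\to\mathbb R^N$ is the restriction of a similarity.*

*(b) Suppose also that $\mathcal S$ is compact. Let finite sets $\mathcal S_i\subset\mathcal S$ converge to $\mathcal S$ in Hausdorff distance, and let $\varphi_i:\mathcal S_i\to\mathbb R^N$ be wigglings. Then $\max_{s\in\mathcal S_i}|\Psi_i(\varphi_i(s))-s|\to0$ for suitable similarities $\Psi_i$.*

*(c) Suppose that $\mathcal S\subset\mathbb S^{N-1}$ lies in no affine hyperplane and that the maps take values in $\mathbb S^{N-1}$. Then (a) and (b) hold with orthogonal maps in place of similarities.*

By Proposition 7, the dimension condition in (a) and (b) is optimal for every $N\ge2$. In (c) it is optimal whenever $N=k(k+3)/2$. The hyperplane condition is necessary, because a hyperplane section of the sphere can be shrunk onto a smaller parallel section.

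**Proposition 9 (role of the hypotheses).** *For $N\ge4$, the space $\mathbb R^N$ contains:*

*(a) a continuum of dimension $N-1$ with a wiggling into $\mathbb R^N$ that is not a similarity;*

*(b) a compact, totally disconnected set of dimension $N-2$ with a wiggling into $\mathbb R^N$ that is not locally linear.*

## 4 Proof of Proposition 5

### 4.1 Proof overview

For $x,y\in\mathbb M\times\mathbb M'$, write
$$K(x,y)=d(\pi x,\pi y)^2,\qquad L(x,y)=d'(\pi'x,\pi'y)^2.$$
These functions are analytic near the diagonal. The equation $L=F(K)$, however, is known only on the graph of $\varphi$, which may be very irregular.

We place a small continuum from the closure of the graph inside an analytic manifold $T$ of least possible dimension. Any analytic identity on the continuum then extends to $T$ (Proposition 11). The regularity of $F$ improves in stages:
$$\text{continuous}\ \Rightarrow\ \begin{array}{c}C^j\text{ on}\\ \text{an interval}\end{array}\ \Rightarrow\ \begin{array}{c}\text{analytic on}\\ \text{an interval}\end{array}\ \Rightarrow\ \begin{array}{c}\text{analytic}\\ \text{at }0.\end{array}$$

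The first step rests on Lemma 13: a single convergent sequence of secants, viewed from all the points of a continuum, forces differentiability. Proposition 14 shows that the derivative satisfies an equation of the same kind, so the step can be repeated. Because $T$ has finite dimension, the derivatives eventually satisfy an analytic differential equation (Proposition 15). Analytic continuation on $T\times T$ then carries the information to the diagonal.

### 4.2 Proof details

We use the boundary bumping principle [11, Chapter V]: if $E$ is a compact proper subset of a connected metric space, then every component of $E$ meets the boundary of $E$. It follows that each point of a closed connected subset of a manifold, other than a singleton, lies in arbitrarily small continua within that subset. To *shrink* a continuum is to replace it by such a subcontinuum.

**Proposition 10.** *The profile is defined and continuous on some interval $[0,\rho^2)$. The closure $\Gamma$ of the graph of $\varphi$ contains a continuum $C_0$ such that $K<\rho^2$ and $L=F(K)$ on $C_0\times C_0$.*

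*Proof:* Let $\mathcal S_0\subset\mathcal S$ be connected, with more than one point. Its distances fill an interval $[0,\rho]$ with $0<\rho<r$. If $F(0+)>0$, an uncountable subset of $\mathcal S_0$ of diameter less than $r$ would have a uniformly separated image. This is impossible because $\mathbb M'$ is separable. Hence $\varphi$ is continuous, and its graph $\Gamma_0$ over $\mathcal S_0$ is connected.

Let $0<t<\rho^2$, and consider subsets of the connected space $\Gamma_0\times\Gamma_0$. If $F(t)<F(t+)$, then
$$\{K\le t\}=\{K<r^2,\ L<F(t+)\}.$$
If $F(t-)<F(t)$, then
$$\{K<t\}=\{K\le t,\ L\le F(t-)\}.$$
Either identity gives a nonempty proper subset that is open and closed. So $F$ is continuous at $t$.

By continuity, $L=F(K)$ for all pairs in $\Gamma$ with $K<\rho^2$. Take $C_0$ to be a small continuum in the closure of $\Gamma_0$. □

Since $K$ and $L$ vanish together on $C_0\times C_0$, both projections are injective on $C_0$. The next statement uses only this property.

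**Proposition 11.** *Let $C_0\subset\mathbb M\times\mathbb M'$ be a continuum on which both projections are injective. There are an analytic submanifold $T$, identified by an analytic chart with a ball in $\mathbb R^n$, and a continuum $C\subset C_0\cap T$, such that $K,L$ are analytic on $T\times T$ and:*

*(i) an analytic function on a connected open set $U\subset T$ that vanishes on a continuum in $C\cap U$ vanishes on $U$;*

*(ii) for $x\in C$, neither $K(x,\cdot)$ nor $L(x,\cdot)$ is constant on any continuum in $C$.*

*Proof:* Among the analytic submanifolds that contain a subcontinuum of $C_0$, choose one of least dimension. Shrink it and the subcontinuum to obtain $T$ and $C$.

Suppose that $f\not\equiv0$ vanishes on a continuum $Y\subset C\cap U$. Let $j\ge1$ be the least order of vanishing of $f$ at points of $Y$, attained at $y$. Some derivative of $f$ of order $j-1$ vanishes on $Y$ and has nonzero gradient at $y$. Its zero set near $y$ is an analytic hypersurface of $T$ containing a subcontinuum of $Y$. This contradicts minimality and proves (i).

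The functions in (ii) vanish at $x$ and are positive elsewhere on $C$. They are therefore nonconstant on $T$, and (i) applies. □

Fix $T$ and $C$. A *tangent* to a continuum $X\subset C$ at $x$ is a limit, in the chart, of vectors $(x_j-x)/|x_j-x|$ with $x_j\in X\setminus\{x\}$ and $x_j\to x$. Every point has a tangent. We write $\partial_u$ and $\partial'_u$ for directional derivatives in the first and second variables.

**Proposition 12.** *If $u$ is tangent to $C$ at $x$, then $d\pi(u)\ne0$ and $d\pi'(u)\ne0$. Consequently, $\partial_uK(x,\cdot)$ is nonzero on a dense subset of each continuum in $C$.*

*Proof:* The proof uses Lemma 13 below. At $(x,x)$ we have
$$\partial'_u\partial_uK=-2|d\pi(u)|^2,\qquad \partial'_u\partial_uL=-2|d\pi'(u)|^2. \tag{2}$$
Suppose that $d\pi(u)=0$. Then $\partial_uK(x,\cdot)\equiv0$ and $d\pi'(u)\neq0$. By (2) and Proposition 11(i), there is a continuum $Y\subset C$ on which $\partial_uL(x,\cdot)$ never vanishes.

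Let $x_j$ be a sequence defining $u$. Apply Lemma 13 with $a=L(x,\cdot)$, $a_j=L(x_j,\cdot)$, $\varepsilon_j=|x_j-x|$ and $h=F^{-1}$. It shows that $F^{-1}$ has derivative zero on an interval, which is absurd. The argument for $\pi'$ is symmetric.

The last assertion follows from (2) and Proposition 11(i), because each nonempty open subset of a continuum contains a continuum. □

**Lemma 13.** *Let $a,b,c,a_1,a_2,\dots$ be continuous real functions on a continuum $Y$. Assume that $a$ is nonconstant on every subcontinuum and that $b$ never vanishes. Let $h$ be continuous on an interval containing the ranges of $a$ and of all $a_j$. Suppose that, for positive numbers $\varepsilon_j\to0$,*
$$\frac{a_j-a}{\varepsilon_j}\to b,\qquad \frac{h\circ a_j-h\circ a}{\varepsilon_j}\to c$$
*uniformly on $Y$. Then $h$ is $C^1$ on the interior $I$ of $a(Y)$, and $h'(a(y))=c(y)/b(y)$ whenever $a(y)\in I$.*

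*Proof:* By reflecting the real line, we may assume $b>0$. Put $g=c/b$. We first show that, for every subcontinuum $Y'$,
$$\frac{h(t')-h(t)}{t'-t}\in g(Y')\qquad\text{for all }t<t'\text{ in }a(Y'). \tag{3}$$
Fix a large $j$ and set $t_0=t$. As long as $t_i<t'$, choose $y_i\in Y'$ with $a(y_i)=t_i$ and set $t_{i+1}=a_j(y_i)$. The steps are positive and uniformly comparable to $\varepsilon_j$, so the process stops within $O(\varepsilon_j)$ of $t'$. The slope of $h$ over each step is within $o(1)$ of the compact interval $g(Y')$, uniformly in $i$. The same holds for the total slope, which is a weighted average. Letting $j\to\infty$ proves (3).

Now fix $t\in I$. By boundary bumping, the component of $\{a\ge t\}$ through a point with $a>t$ contains a point $y_+$ with $a(y_+)=t$. Small subcontinua of this component through $y_+$ have images $[t,t+\eta]$ with $\eta>0$. By (3), the slopes of all chords of $h$ in $[t,t+\eta]$ tend to $g_+:=g(y_+)$ as $\eta\to0$. In the same way, the slopes in $[t-\eta,t]$ tend to a number $g_-$.

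Again by (3), each value $g(y)$ is a limit of slopes of chords shrinking to $a(y)$. Hence, on the level set $\{a=t\}$, we have $g=g_+$ at points of $\overline{\{a>t\}}$ and $g=g_-$ at points of $\overline{\{a<t\}}$.

The level set contains no continuum, so it has empty interior and these two closures cover $Y$. Since $Y$ is connected, they meet. Therefore $g_+=g_-$, and $h'(t)$ exists and equals $g$ on the whole level set. Continuity of $h'$ follows from that of $g$ and the compactness of $Y$. □

**Proposition 14.** *Let $X,Y\subset C$ be continua. Suppose that $H$ is analytic near $X\times Y$ in $T\times T$, and that $H=h(K)$ on $X\times Y$ for a continuous function $h$. After shrinking $X$ and $Y$, the function $h$ is $C^1$ on an open interval containing $K(X\times Y)$, and $h'(K)$ agrees on $X\times Y$ with a function analytic near $X\times Y$.*

*Proof:* Take a tangent $u$ to $X$ at a point $x$, defined by a sequence $x_j$. By Proposition 12, we can shrink $Y$ so that $\partial_uK(x,\cdot)$ never vanishes on it. Lemma 13, with $a=K(x,\cdot)$ and $a_j=K(x_j,\cdot)$, shows that $h$ is $C^1$ on the interior $I$ of $K(x,Y)$. Shrink $X$ and $Y$ so that $K(X\times Y)\subset I$ and $H$ is analytic on a product of balls $U\times U'\supset X\times Y$.

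The chain rule along secants gives
$$\partial_uH=h'(K)\,\partial_uK,\qquad \partial'_wH=h'(K)\,\partial'_wK \tag{4}$$
at every $(x,y)\in X\times Y$, for all tangents $u$ to $X$ at $x$ and $w$ to $Y$ at $y$.

The tangents may vary discontinuously, so we replace them by an analytic vector field. For each $y\in Y$ and each tangent $w$ to $Y$ at $y$, define an analytic one-form on $U$ by
$$\omega_{y,w}(v)=\partial'_wH(v,y)\,d_vK(v,y)-\partial'_wK(v,y)\,d_vH(v,y).$$
By (4), these forms annihilate all tangents to $X$.

Let $\ell$ be the largest dimension of their span at a point of $U$. This dimension is attained at some $x\in X$. That is clear if $\ell=0$, and otherwise follows by applying Proposition 11(i) to a nonzero $\ell\times\ell$ minor. Near $x$, the common kernel of the forms is therefore an analytic subbundle. A tangent $u$ to $X$ at $x$ extends to an analytic vector field $\xi$ annihilated by all the forms.

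For $v\in X$ near $x$ and $y\in Y$, equation (4) now gives
$$\partial'_wK(v,y)\,\bigl[h'(K)\,\partial_\xi K-\partial_\xi H\bigr](v,y)=0.$$
By Proposition 12 and the symmetry of $K$, the first factor is nonzero for a dense set of $v\in X$. The bracket is continuous, so it vanishes. Choose $y\in Y$ with $\partial_uK(x,y)\ne0$, and shrink $X,Y$ around $x,y$. The required analytic function is $\partial_\xi H/\partial_\xi K$. □

**Proposition 15.** *On $T\times T$ we have $dK\wedge dL=0$.*

*Proof:* Start with $H_0=L$ and apply Proposition 14 repeatedly. We obtain continua $X,Y$ and analytic functions $H_0,\dots,H_{n-1}$ with $H_j=F^{(j)}(K)$ on $X\times Y$. Fix $x\in X$. After shrinking $Y$, the functions $f=K(x,\cdot)$ and $f_j=H_j(x,\cdot)$ are analytic on a ball containing $Y$.

These are $n+1$ functions of $n$ variables. There is therefore a least $j\ge0$ such that
$$df\wedge df_0\wedge\dots\wedge df_j\equiv0.$$
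The product without its last factor is not identically zero. (For $j=0$, this is Proposition 11(ii).) By Proposition 11(i), it is nonzero at a point of $Y$. Near that point, the rank theorem gives $f_j=\Phi(f,f_0,\dots,f_{j-1})$ with $\Phi$ analytic. Restricting to a small subcontinuum, we obtain
$$F^{(j)}(t)=\Phi\bigl(t,F(t),\dots,F^{(j-1)}(t)\bigr)$$
on a nondegenerate interval. For $j=0$ this reads $F=\Phi$. Solutions of analytic ordinary differential equations are analytic, so $F$ is analytic near $K(x,y)$ for some $y\in Y$.

The function $L-F(K)$ is thus analytic near $(x,y)$ and vanishes on a product of two continua. By Proposition 11(i), applied in each variable, it vanishes near $(x,y)$. So $dK\wedge dL$ vanishes on an open set, and hence on all of $T\times T$. □

*Proof of Proposition 5(a):* Choose $z\in C$. If $n=1$, then $C$ is an interval, and we take $z$ in its interior. The quadratic parts of $K(\cdot,z)$ and $L(\cdot,z)$ at $z$ are $q=|d\pi|^2$ and $q'=|d\pi'|^2$. Both are nonzero by Proposition 12, and $dq\wedge dq'=0$ by Proposition 15.

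Contracting with the radial vector field gives $q\,dq'=q'\,dq$. Hence $q'=\lambda q$ with $\lambda>0$. Since $q+q'$ is positive definite, so is $q$. The analytic Morse lemma provides coordinates $w$ centered at $z$ in which $K(w,z)=|w|^2$.

The function $L(w,z)$ depends only on $|w|$. For $n\ge2$, this follows from Proposition 15 because spheres are connected. For $n=1$, it follows from $L=F(K)$ on $C$. Restricting to a coordinate axis gives an even analytic function. Therefore $L(w,z)=\widetilde F(|w|^2)$ for a convergent power series $\widetilde F$ with $\widetilde F'(0)=\lambda$.

On a small subcontinuum of $C$ through $z$, the function $K(\cdot,z)$ takes all sufficiently small nonnegative values. Thus $F=\widetilde F$ on some $[0,\delta)$ with $\delta\le\rho^2$. □

*Proof of Proposition 5(b):* Call a connected analytic submanifold $T$ *good* if $K<\delta$ and $L=F(K)$ on $T\times T$. Points are good. Call a set *small* if countably many good manifolds cover it.

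Suppose that $\Gamma$ is not small. Choose an analytic submanifold $T$ of least dimension such that $\Gamma\cap T$ is not small. Using a countable cover, we may assume that $T$ is a coordinate ball, that $K<\delta$ on $T\times T$, and that $L-F(K)$ is analytic there.

The zeros of a nonzero analytic function $f$ on $T$ are covered by the countably many hypersurfaces $\{\partial^\gamma f=0,\ d\partial^\gamma f\ne0\}$. Each meets $\Gamma$ in a small set, by minimality. Hence an analytic function that vanishes on $\Gamma\cap T$ vanishes on $T$. Applying this to $L-F(K)$ in each variable shows that $T$ is good, a contradiction.

Finally, comparing quadratic terms on a good manifold gives $|d\pi'(u)|^2=F'(0)|d\pi(u)|^2$. Both projections are therefore immersions. □

## 5 Proof of Proposition 6

The first nonlinear term of $F$ forces one of the two sets to bend in every possible way up to order $p$. Each of these ways requires its own dimension.

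*Proof:* Rescale $\varphi$ so that $F(t)=t+ct^p+O(t^{p+1})$. The projections of the manifolds in Proposition 5(b) cover $\mathcal S$, so one of these manifolds, $T$, has dimension $n\ge k$. We work in a chart of $T$.

Fix a point $z$. Make an affine change of coordinates so that $z=0$ and $d\pi(0)$ is a linear isometry, and translate so that $\pi(0)=\pi'(0)=0$. Polarizing $L=F(K)$ gives
$$\langle\pi'(u),\pi'(v)\rangle-\langle\pi(u),\pi(v)\rangle=\frac c2\bigl(|u|^{2p}+|v|^{2p}-|u-v|^{2p}\bigr)+O\bigl((|u|+|v|)^{2p+1}\bigr). \tag{5}$$

Let $D=\sum_{1\le|\gamma|\le p}a_\gamma\partial^\gamma$ have real coefficients, and let $\sigma(\xi)=\sum_{|\gamma|=p}a_\gamma\xi^\gamma$ be its part of order $p$. Apply $D$ to (5) in both $u$ and $v$, and evaluate at the origin. On the right, only $|u-v|^{2p}$ contributes, and only through $\sigma$.

For a standard Gaussian vector $g\in\mathbb R^n$ we have $|w|^{2p}=\mathbb E\{\langle g,w\rangle^{2p}\}/(2p-1)!!$. Hence $\sigma(\partial)^2|w|^{2p}=2^pp!\,\mathbb E\{\sigma(g)^2\}$, and
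$$|D\pi'(z)|^2-|D\pi(z)|^2=(-1)^{p+1}\,2^{p-1}p!\,c\;\mathbb E\{\sigma(g)^2\}. \tag{6}$$
Put $\psi=\pi'$ if $(-1)^{p+1}c>0$, and $\psi=\pi$ otherwise. This choice does not depend on $z$. By (6), at every point $z$,
$$\sigma\not\equiv0\quad\Longrightarrow\quad D\psi(z)\ne0. \tag{7}$$
This statement is unaffected by affine changes of coordinates.

We claim that the vectors $\partial^\gamma\psi$, for $1\le|\gamma|\le p$, are linearly independent at some point. Suppose not. On an open set where their rank is maximal, they then satisfy a nontrivial relation $D\psi\equiv0$ with smooth coefficients. Let $j$ be the highest order that occurs with a coefficient not identically zero. The operator $\partial_1^{\,p-j}\circ D$ annihilates $\psi$, has no term of order zero, and has a nonzero part of order $p$ somewhere. This contradicts (7).

There are $\binom{n+p}p-1$ such vectors, and they lie in $\mathbb R^N$. Since $n\ge k$ and $p\ge2$, inequality (1) follows. □

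## 6 Proof of Proposition 7

The construction separates the even and odd terms of the binomial formula.

*Proof:* Let $\Omega\subset\mathbb S^k$ be a closed cap of angular radius $\pi/8$. For $s\in\Omega$, define
$$E(s)=\Bigl(\tbinom pj^{1/2}s^{\otimes j}\Bigr)_{0\le j\le p,\ j\text{ even}},\qquad O(s)=\Bigl(\tbinom pj^{1/2}s^{\otimes j}\Bigr)_{0\le j\le p,\ j\text{ odd}}.$$
With $\tau=\langle s,s'\rangle\in(0,1]$, we have
$$|E(s)-E(s')|^2=2^p-(1+\tau)^p-(1-\tau)^p,$$
$$|O(s)-O(s')|^2=2^p-(1+\tau)^p+(1-\tau)^p.$$
Both expressions decrease strictly in $\tau$. Hence $\varphi=O\circ E^{-1}$ is a wiggling of $\mathcal S=E(\Omega)$.

The first expression equals $p2^{p-1}(1-\tau)+O((1-\tau)^2)$, and the second exceeds it by $2(1-\tau)^p$. So $\varphi$ has order $p$, and $E$ is an embedding. The set $\mathcal S$ is compact, connected and $k$-dimensional. It is evenly spread by analytic continuation.

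On the sphere, every monomial of degree $j\le p$ with $j\equiv p\pmod 2$ is the restriction of a form of degree $p$. These forms span a space of dimension $\binom{k+p}p$ on $\Omega$. The coordinates of the map with the parity of $p$ span exactly this space. For even $p$ it contains the constants, so the affine hull of the image has dimension $\binom{k+p}p-1$. The coordinates of the other map span a space of dimension $\binom{k+p-1}{p-1}\le\binom{k+p}p-1$. Both images therefore fit isometrically in $\mathbb R^N$.

For $p=2$, the map $E(s)=(1,s\otimes s)$ is the Veronese embedding and $O(s)=\sqrt2\,s$. Each image lies on a sphere in its affine hull, and the hull of $E(\Omega)$ has dimension exactly $N$. Translating and rescaling each image proves the last assertion. □

For $k=1$ and $p=2$, this wiggling halves the angles along an arc of $\mathbb S^1$. It is one of the unobservable warpings of the circle found in [1].

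## 7 Proof of Proposition 8

*Proof of (a):* By Proposition 6, $\varphi$ multiplies all short distances by one constant. On each sufficiently small relatively open ball of $\mathcal S$, it is therefore the restriction of a similarity from the affine hull of $\mathcal S$ into $\mathbb R^N$. Because $\mathcal S$ is evenly spread, this similarity is unique and is the same for overlapping balls. By connectedness, one similarity serves for all of $\mathcal S$, and it extends to $\mathbb R^N$. □

*Proof of (b):* Normalize $\varphi_i(\mathcal S_i)$ to contain the origin and have diameter 1. Every subsequence of the graphs has a further subsequence that converges in Hausdorff distance to a compact set $\Gamma$, with $\pi(\Gamma)=\mathcal S$. It suffices to show that each such $\Gamma$ is the graph of a similarity on $\mathcal S$.

By passing to the limit, we see that no two pairs $P,Q\in\Gamma\times\Gamma$ satisfy
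$$K(P)<K(Q)\quad\text{and}\quad L(P)>L(Q). \tag{8}$$
Suppose that $K(P)=0<L(P)$. Then any two points of $\Gamma$ with different first components have $L\ge L(P)$. This is impossible because $\mathcal S$ is infinite and $\Gamma$ is compact. So $\Gamma$ is the graph of a map $\varphi$, which is continuous by compactness. Its image is connected and has diameter 1, so the symmetric argument shows that $\varphi$ is injective.

Apply Proposition 11 to $\Gamma$, and let $r^2=\max_{C\times C}K$. We check that $\varphi$ is a wiggling at range $r$. As (8) is excluded, two kinds of failure remain.

- Suppose that $K(P)<K(Q)<r^2$ and $L(P)=L(Q)$. Then $L$ is constant on the pairs with $K(P)<K<K(Q)$. Some $(x,y)\in C\times C$ is such a pair. So $L(x,\cdot)$ is constant on a small continuum through $y$, contrary to Proposition 11(ii).
- Suppose that $K(P)=K(Q)<r^2$ and $L(P)<L(Q)$. Then $L(Q)\le\max_{C\times C}L$, and the same argument applies with $K$ and $L$ exchanged.

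Part (a) now applies to $\varphi$. □

*Proof of (c):* If $\Psi$ is the similarity in (a), then $\mathcal S$ lies on both $\mathbb S^{N-1}$ and $\Psi^{-1}(\mathbb S^{N-1})$. Two distinct spheres meet inside a hyperplane. Hence these spheres coincide, and $\Psi$ is orthogonal.

In (b), the sphere $\Psi_i(\mathbb S^{N-1})$ contains points that converge to $N+1$ affinely independent points of $\mathcal S$. Its center therefore tends to 0 and its radius to 1. We may thus replace $\Psi_i$ by its orthogonal part. □

## 8 Proof of Proposition 9

*Proof of (a):* Let $e_1,\dots,e_N$ be the standard basis, and put $v=(4e_3+3e_4)/5$. Define
$$P=\{x:\ |x|\le1,\ x_4=0,\ x_1\ge|x_3|,\ x_2\ge|x_3|,\ x_j\ge0\text{ for }j\ge5\},$$
$$A=\{e_1\cos\alpha+v\sin\alpha:\ 0\le\alpha\le\tfrac\pi4\},\qquad B=\{e_2\cos\beta-v\sin\beta:\ 0\le\beta\le\tfrac\pi4\}.$$
The convex set $P$ has dimension $N-1$ and contains $e_1$ and $e_2$. Thus $P\cup A\cup B$ is a continuum of dimension $N-1$. Let $\varphi$ fix $P\cup A$ and reflect $B$ in the hyperplane $x_4=0$.

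Except for the pairs with one point in $A$ and one in $B$, all pairs have nonnegative inner product. Their squared distances are at most 2 and are unchanged by $\varphi$. A squared distance between $A$ and $B$ changes from $2+2\sin\alpha\sin\beta$ to $2+\frac{14}{25}\sin\alpha\sin\beta$.

So $\varphi$ is a wiggling with $F(t)=t$ for $t\le2$ and $F(t)=2+\frac7{25}(t-2)$ for $t\ge2$. It is not a similarity. □

*Proof of (b):* Let $A_0$ consist of the sums $\sum_{i\ge1}\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$, where $\epsilon_i=0$ whenever $4^j<i\le4^j+j$ for some $j\ge1$. The dimension of a set defined by such digit restrictions is the lower density of the unrestricted positions [12, Chapter 1], which here is 1. Hence $A_0^{N-2}$ has dimension $N-2$. For each $j$, its distances in the maximum norm are either at most $2^{-4^j-j}$ or at least $2^{-4^j-1}$.

Let $A$ be a bi-Lipschitz copy of $A_0^{N-2}$, of diameter less than 1, in the unit sphere of $e_N^\perp$. Its distance set has gaps near 0 whose endpoints have arbitrarily large ratio. We can therefore choose positive numbers $h_1<1/2$ and $h_{j+1}\le h_j/2$ so that no distance of $A$ lies in any interval $[h_j/2,2h_j]$.

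Put $B=\{0\}\cup\{h_je_N:j\ge1\}$. The set $A\cup B$ is compact and totally disconnected, and has dimension $N-2$. Let $\varphi$ fix $A$ and multiply $B$ by 2.

Each nonzero distance within $B$ lies in some $[h_j/2,h_j]$, so doubling does not carry it past a distance of $A$. The distances between $A$ and $B$ have the form $\sqrt{1+h^2}$. They keep their order and exceed all the others. Thus $\varphi$ is a wiggling. It preserves some arbitrarily short distances and doubles others, so it is not locally linear. □
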